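# Lower Bounds for Contamination Sensitivity: Minimum Loss versus Locally Linear Estimation of Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the contamination sensitivity can increase when an estimate of multivariate location is required to minimize an average loss $\rho(x-\theta)$. In every dimension $p\ge2$ there are smooth location families in which all such Fisher consistent estimates exceed the He–Simpson bound for locally linear estimates by an arbitrarily large factor, although that bound is tight for locally linear estimates. Conversely, in any location family with finite Fisher information, the best minimum loss sensitivity is at most $\ell(\kappa)$ times the best locally linear sensitivity. Here $\kappa$ is the information-standardized form of the global He–Simpson bound, and $\ell(\kappa)=\log\kappa+\log\log\kappa+O(1)$ for large $\kappa$. The factor is dimension free, and for $p\ge2$ it is best possible up to an additive constant. For $p\ge2$ and densities invariant under permutations and sign changes of the coordinates, we find the worst case exactly. It is the root $L\ge1$ of $L^2e^{2-2L}=\mathrm{eff}$, where eff is the efficiency of the least sensitive influence function.

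*Key words and phrases.* Contamination model, influence function, M-estimate, martingale, multivariate location, sensitivity.

## 1. Introduction

Huber (1964) defined an M-estimate of location by minimizing an average loss, and analyzed it through the derivative of the loss. On the line, every bounded influence function is a derivative. In higher dimensions, the influence function of a minimum loss estimate must be a constant matrix times a gradient. We ask what this constraint costs in robustness.

Let $F_\theta$ have density $f(x-\theta)$ on $\mathbb R^p$, with score $u=-\nabla f/f$ and finite Fisher information. The contamination sensitivity of a functional $T$ is

$$\gamma_T^*(\theta):=\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\sup_G\|T((1-\varepsilon)F_\theta+\varepsilon G)-\theta\|.$$

He and Simpson (1993) gave two lower bounds for it. Every equivariant functional satisfies

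$$\gamma_T^*\ge\gamma_v:=\Big\{\inf_{\|z\|=1}E|z'u|\Big\}^{-1},\tag{1.1}$$

and every Fisher consistent, locally linear functional satisfies

$$\gamma_T^*\ge p/E\|u\|.\tag{1.2}$$

At the normal model the ratio of (1.2) to (1.1) is

$$c_p:=pE|\xi_1|=\frac{2\,\Gamma(p/2+1)}{\sqrt\pi\,\Gamma((p+1)/2)}\ge(2p/\pi)^{1/2},$$

where $\xi$ is uniform on the unit sphere.

Much later work concerns estimates that escape (1.2), such as those based on depth and projections; see Chen and Tyler (2002), Adrover and Yohai (2002) and Adrover and Ruiz (2025). Iverson, Kamath, Mouzakis and Smith (2026) obtained finite sample sensitivity bounds at the normal model. Within the locally linear class, the theory in Hampel, Ronchetti, Rousseeuw and Stahel (1986) and Rieder (1994) optimizes over all influence functions, and its solutions need not come from a loss. A loss is nevertheless useful, since it selects among roots and compares fits. Basu, Harris, Hjort and Jones (1998) proposed one general family of robust losses. The work closest to our question is that of Dimitriadis, Fissler and Ziegel (2020), who showed that the gradient constraint can cost efficiency in semiparametric models. In a regular parametric model it costs no efficiency, because the negative log likelihood is a loss. We know of no earlier bound on its cost in sensitivity.

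Write $\gamma_M$ and $\gamma_L$ for the infimal sensitivities of Fisher consistent minimum loss and locally linear functionals. For $K\ge1$ define $\ell(K)\ge1$ by

$$e^{\ell-1}/\ell=K,\tag{1.3}$$

and put

$$\kappa:=\sup_{z\ne0}\frac{\{E(z'u)^2\}^{1/2}}{E|z'u|}.$$

Thus $\kappa$ is the bound (1.1) computed in the information metric. We prove that

$$\gamma_M\le\ell(\kappa)\,\gamma_L\qquad\text{and}\qquad\gamma_M\le c_p\,\ell(\kappa)\,\gamma_v.$$

If $p\ge2$ and $K>(\pi/2)^{1/2}$, then over the families with $\kappa\le K$ the factor $\ell(K)$ cannot be lowered to $\ell(K)-1$ in either inequality. Under a symmetry condition we find the exact worst case. Hence (1.2) can be improved for minimum loss estimates by an unbounded factor, already in the plane, but by no more than a logarithm of $\kappa$.

Section 2 gives the general lower and upper bounds. Section 3 treats symmetric models and shows that the bounds are sharp. Section 4 extends the unbounded gap to a class of noninvariant losses. Section 5 contains further remarks, and Section 6 the proofs.

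## 2. Bounds for minimum loss estimates

Throughout, $f$ has an integrable weak gradient, $u:=0$ where $f=0$, and $E\|u\|^2<\infty$. Expectations of functions of $x$ are under $f$. Norms are Euclidean norms or the corresponding operator norms. Sensitivities are at $\theta=0$ unless stated otherwise.

A functional is *locally linear* if at each $F_\theta$ it has a centered, square integrable influence function $\psi_\theta$, and

$$T(F_{\theta+h})-T(F_\theta)=\int\psi_\theta\,d(F_{\theta+h}-F_\theta)+o(\|h\|).$$

We use two facts from He and Simpson [(1993), Proposition 2.3 and Remark 2.7]. First, $\sup_x\|\psi_\theta(x)\|\le\gamma_T^*(\theta)$. Second, if $T$ is Fisher consistent and $\psi_\theta$ is bounded, the expansion above is equivalent to

$$\int\psi_\theta(x)\,u(x-\theta)'\,dF_\theta(x)=I.\tag{2.1}$$

Multiplying (2.1) by a matrix and taking traces gives the familiar weighted form of (1.2),

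$$\gamma_L\ge\sup_{B\succ0}\frac{\operatorname{tr}B}{E\|Bu\|},\tag{2.2}$$

where $B\succ0$ means that $B$ is symmetric and positive definite.

**Definition 2.1.** A *loss* for $f$ is a locally bounded Borel function $\rho$ such that

$$\lambda_\rho(h):=\int\{\rho(x-h)-\rho(x)\}f(x)\,dx$$

is finite for all $h$, has its unique global minimum at $0$, and is twice continuously differentiable near $0$. An *M-functional* assigns to $F$ a global minimizer of $h\mapsto\int\{\rho(x-h)-\rho(x)\}\,dF(x)$. Its bias is counted as infinite if there is no minimizer. The infimum of $\gamma_T^*$ over all M-functionals is $\gamma_M$.

The loss may depend on $f$, and it need not be convex or continuous. If $\rho$ is Lipschitz, then $\nabla\lambda_\rho(h)=-\int\nabla\rho(x)f(x+h)\,dx$. In that case $\lambda_\rho$ automatically has bounded, uniformly continuous second derivatives, and its Hessian at $0$ is the symmetric matrix

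$$A_\rho:=E[\nabla\rho\;u'].\tag{2.3}$$

### 2.1. A lower bound

Define

$$\omega:=\sup\{\|A_\rho\|:\rho\text{ is 1-Lipschitz}\}.$$

**Theorem 2.1.** *Every M-functional has $\gamma_T^*\ge1/\omega$.*

If $p=1$, then $\omega=E|u|$ and the bound reduces to (1.1). If $p\ge2$, a large score can be almost uncorrelated with every bounded gradient, as Section 3.2 shows.

**Remark 2.1** (Other estimates based on a loss). The bound also holds for any Fisher consistent, locally linear functional whose influence function is $M\nabla\rho$ for a constant matrix $M$ and a locally Lipschitz $\rho$. Indeed, if $\gamma_T^*$ is finite, (2.1) forces $M$ to be nonsingular and $A_\rho=M^{-1}$. Then $\rho$ has Lipschitz constant at most $\gamma_T^*\|A_\rho\|$, so $\|A_\rho\|\le\omega\gamma_T^*\|A_\rho\|$. Using a nondegenerate local minimum or saddle point therefore does not avoid the bound.

### 2.2. A loss with bounded gradient

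Clipping the score generally destroys its gradient structure. We instead fit to $f$, by maximum likelihood, a density $g$ whose logarithm is $t$-Lipschitz, and use $-\log g$. Let $\mathcal C$ be the convex cone of Lipschitz functions $\rho$ with $\lambda_\rho\ge0$ everywhere.

**Proposition 2.1.** *For each $t>0$ there is a $t$-Lipschitz $\rho\in\mathcal C$ such that*

$$\operatorname{tr}A_\rho\ge E\min(\|u\|,t)^2\qquad\text{and}\qquad\operatorname{tr}A_\rho\ge E\|\nabla\rho\|^2.$$

The key fact is that $g=f$ wherever the Lipschitz constraint is slack. The set where the constraint is active therefore has the same probability under $f$ and $g$.

**Remark 2.2** (Related constructions). The projection is analogous to the log-concave projection of Dümbgen, Samworth and Schuhmacher (2011). It plays the role of Lipschitz truncation [Acerbi and Fusco (1984)], while preserving the global minimum of $\lambda_\rho$ and introducing no dimensional constant. Measuring an active set by conservation of mass is a familiar device in obstacle problems. Inequality (6.1) in the proof is related to the gradient inequality of De Philippis, Mészáros, Santambrogio and Velichkov (2016).

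### 2.3. An upper bound

For a nonnegative random variable $Y$ put

$$w(Y):=\sup_{t>0}\ t^{-1}E\min(Y,t)^2.$$

This lies between the weak $L_1$ norm $\sup_t tP(Y>t)$ and twice that norm. Replacing the mean in (2.2) by $w$ turns the lower bound for $\gamma_L$ into an upper bound for $\gamma_M$.

**Theorem 2.2.** *In every location family with finite Fisher information,*

$$\gamma_M\le\sup_{B\succ0}\frac{\operatorname{tr}B}{w(\|Bu\|)}.$$

*The inequality remains true if $\gamma_M$ is restricted to smooth Lipschitz losses whose M-functionals are locally linear.*

**Corollary 2.1.** *In every such family, $\gamma_M\le\ell(\kappa)\gamma_L$ and $\gamma_M\le c_p\ell(\kappa)\gamma_v$.*

## 3. Symmetric models

### 3.1. The bounds under symmetry

Call $f$ *cube symmetric* if it is invariant under all permutations and sign changes of the coordinates. A matrix that commutes with all of these transformations is a multiple of $I$. Put

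$$\kappa_0:=\{E\|u\|^2\}^{1/2}/E\|u\|.$$

For such $f$, the influence function $(p/E\|u\|)\,u/\|u\|$ attains (1.2). If $u\ne0$ almost surely, its efficiency is $\kappa_0^{-2}$. We write $\mathrm{eff}:=\kappa_0^{-2}$ in all cases.

**Proposition 3.1.** *If $f$ is cube symmetric, then $\gamma_L=p/E\|u\|$ and*

$$\gamma_M\le p/w(\|u\|)\le\ell(\kappa_0)\gamma_L.$$

**Remark 3.1** (Efficiency). For cube symmetric $f$, average the function in Proposition 2.1 over the symmetry group, and let $m_t:=E\min(\|u\|,t)^2$. Both inequalities are preserved, and $A_\rho$ becomes a multiple of $I$. Hence $\psi=A_\rho^{-1}\nabla\rho$ satisfies $\|\psi\|\le pt/m_t$ and $E\|\psi\|^2\le p^2/m_t$. Its efficiency is at least $m_t/E\|u\|^2$, which tends to one as $t\to\infty$.

### 3.2. Least favorable densities

Let $\phi$ be the standard normal density on $\mathbb R^p$. At $\phi$ the influence function of the loss $\|x\|$ attains (1.2). Small, fine ripples change this.

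**Theorem 3.1.** *Let $p\ge2$ and $L>1$. There are infinitely differentiable, cube symmetric densities $f_n$ with finite Fisher information and $\sup|f_n/\phi-1|\to0$, along which*

$$\frac{\gamma_M}{\gamma_L}\to L,\qquad\frac{\gamma_L}{\gamma_v}\to c_p,\qquad\omega\gamma_M\to1,\qquad\kappa_0\to\frac{e^{L-1}}{L},\qquad\frac{\kappa}{\kappa_0}\to\frac{\sqrt p}{c_p}.$$

For these densities $\lambda_\rho$ is smooth for every Borel $\rho$ of at most exponential growth. The differentiability condition in Definition 2.1 thus excludes no such $\rho$.

The construction converts a planar martingale, moving one coordinate at a time, into an oscillating function. This method goes back to the $L_1$ counterexamples of Ornstein (1962) and Conti, Faraco and Maggi (2005). The martingale is of the staircase type used by Burkholder (1984) and Boros, Székelyhidi and Volberg (2013). Here it turns out to match Proposition 3.1 with no loss in the constant.

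### 3.3. Comparison of bounds

**Corollary 3.1.** *Let $p\ge2$.*

(i) *For each $K>1$, the supremum of $\gamma_M/\gamma_L$ over cube symmetric densities with $\kappa_0\le K$ equals $\ell(K)$.*

(ii) *For each $K>(\pi/2)^{1/2}$, the suprema of $\gamma_M/\gamma_L$ and of $\gamma_M/(c_p\gamma_v)$ over all densities with $\kappa\le K$ lie in $(\ell(K)-1,\ \ell(K)]$.*

By (1.3), $\ell(K)=\log K+\log\log K+1+o(1)$ as $K\to\infty$. Part (ii) shows that in the worst case the cost $c_p$ of local linearity and the cost of minimization multiply. Table 1 illustrates part (i).

**Table 1.** *Worst ratio $\gamma_M/\gamma_L$ over cube symmetric densities with eff at least the given value, for any $p\ge2$*

| eff | 0.90 | 0.50 | 0.25 | 0.10 | 0.01 | 0.0001 |
|---|---|---|---|---|---|---|
| Ratio | 1.36 | 2.08 | 2.68 | 3.36 | 4.89 | 7.64 |

## 4. A class of noninvariant losses

One might try to close the gap with a general loss $\rho(x,\theta)$. Let $\mathcal T$ be the class of Fisher consistent, locally linear functionals whose influence functions satisfy

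$$A_\theta\psi_\theta(x)=-\nabla_\theta\rho(x,\theta).$$

Here $\rho$ is jointly measurable and continuously differentiable in $\theta$, and $A_\theta\succ0$ is measurable with

$$\int\|A_\theta\|e^{-\|\theta\|}\,d\theta<\infty.\tag{4.1}$$

For a regular minimum loss estimate, $A_\theta$ is the Hessian of the expected loss.

**Proposition 4.1.** *The densities in Theorem 3.1 can be chosen so that*

$$\liminf_{n\to\infty}\ \inf_{T\in\mathcal T}\ \sup_\theta\ \gamma_T^*(\theta)/\gamma_L\ \ge\ L/p.$$

The gap is therefore unbounded for this class too, in every fixed dimension $p\ge2$.

## 5. Further remarks

Like (1.1) and (1.2), our bounds concern the slope of the bias function at $\varepsilon=0$. The densities of Theorem 3.1 carry most of their information in fine ripples, and the theorem does not compare biases at a fixed positive $\varepsilon$. Its role is to show that the guarantees of Corollary 2.1 and Proposition 3.1 cannot be strengthened without further assumptions. When $\kappa$ is moderate, those guarantees say that a loss costs little in any dimension.

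We have not determined whether the divisor $p$ in Proposition 4.1 is necessary, and we make no claim about losses that violate (4.1). The proof of Proposition 2.1 uses translation invariance, and its analogue for general parametric families remains open.

## 6. Proofs

**Proof of Theorem 2.1.** Suppose $\gamma:=\gamma_T^*<\infty$, and let $A$ be the Hessian of $\lambda_\rho$ at $0$. Let $k_\sigma$ be a smooth, even density supported in the ball of radius $\sigma$, and put $\rho_\sigma:=\rho*k_\sigma$. Fix $y$ and contaminate with the density $k_\sigma(\cdot-y)$. The criterion becomes

$$(1-\varepsilon)\lambda_\rho(h)+\varepsilon\{\rho_\sigma(y-h)-\rho_\sigma(y)\}.$$

The selected minimizer $h_\varepsilon$ has norm at most $(\gamma+o(1))\varepsilon$. For small $\varepsilon$ it satisfies

$$(1-\varepsilon)\nabla\lambda_\rho(h_\varepsilon)=\varepsilon\nabla\rho_\sigma(y-h_\varepsilon).$$

Since $\nabla\lambda_\rho(h)=Ah+o(\|h\|)$, letting $\varepsilon\to0$ gives $\|\nabla\rho_\sigma(y)\|\le\gamma\|A\|$.

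This holds for all $y$ and $\sigma$. Hence $\rho$ agrees almost everywhere with a function having Lipschitz constant at most $\gamma\|A\|$, and that function has the same $\lambda_\rho$. We have $A\ne0$, since otherwise $\lambda_\rho\equiv0$. By (2.3), $\|A\|\le\omega\gamma\|A\|$. □

**Proof of Proposition 2.1.** Suppose first that $f$ is smooth and compactly supported.

*Existence.* Maximize

$$\Lambda(v):=\int vf-\int e^v$$

over $t$-Lipschitz functions $v$. The value is finite at $v=-t\|x\|$, and $\Lambda(v)\le v(0)+C-ce^{v(0)}$ for constants $C,c>0$. Thus $v(0)$ is bounded along a maximizing sequence. The Arzelà–Ascoli theorem and Fatou's lemma give a maximizer $v$. Adding constants to $v$ shows that $g:=e^v$ integrates to one. Put $\rho:=-v$.

*Curvature.* Let $D:=v(\cdot-h)-v$, a bounded function. For $0\le s\le1$ the function $v+sD$ is $t$-Lipschitz. Differentiating $\Lambda(v+sD)$ at $s=0$ gives $\int D(f-g)\le0$. Since $\int e^Dg=1$,

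$$\lambda_\rho(h)=-\int Df\ge-\int Dg=\int(e^D-1-D)g\ge0.$$

Hence $\rho\in\mathcal C$. Now set $h=sz$, divide by $s^2/2$ and let $s\to0$. As $D/s\to-z'\nabla v$ boundedly almost everywhere,

$$z'A_\rho z\ge\int(z'\nabla v)^2g.\tag{6.1}$$

*The slack set.* Let $S$ be the set where $v$ is differentiable and $\|\nabla v\|<t$. We claim that $f=g$ on $S$. Fix $x_0\in S$ and suppose $f(x_0)>g(x_0)$. Consider the $t$-Lipschitz function

$$v_\eta(x):=\max\{v(x),\ v(x_0)+\eta-t\|x-x_0\|\},\qquad\eta>0.$$

The function $v(x)-v(x_0)+t\|x-x_0\|$ is nondecreasing along rays from $x_0$, and near $x_0$ it is at least $c\|x-x_0\|$ for some $c>0$. So the open set $\{v_\eta>v\}$ contains $x_0$ and shrinks to $x_0$ as $\eta\to0$. Also $v\le v_\eta\le v+\eta$. By continuity, $e^{v_\eta}<f$ on this set for small $\eta$. Then

$$\Lambda(v_\eta)-\Lambda(v)=\int\!\!\int_{v(x)}^{v_\eta(x)}\{f(x)-e^s\}\,ds\,dx>0,$$

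a contradiction. If $f(x_0)<g(x_0)$, argue in the same way with $\min\{v(x),\,v(x_0)-\eta+t\|x-x_0\|\}$. The claim follows.

Locally Lipschitz functions that agree on a set have equal gradients almost everywhere on it. Thus $\nabla v=-u$ almost everywhere on $S$. Off $S$ we have $\|\nabla v\|=t$ almost everywhere. Moreover $\int_{S^c}g=\int_{S^c}f$, because $f$ and $g$ are densities that agree on $S$. By (6.1),

$$\operatorname{tr}A_\rho\ge\int\|\nabla v\|^2g=\int_S\|u\|^2f+t^2\int_{S^c}f.$$

The right side equals $E\|\nabla\rho\|^2$ and is at least $E\min(\|u\|,t)^2$.

*General $f$.* Choose smooth, compactly supported densities $f_j$ such that $f_j\to f$ and $\nabla f_j\to\nabla f$ in $L_1$ and almost everywhere. Normalize the corresponding functions by $\rho_j(0)=0$. Along a subsequence, $\rho_j\to\rho$ locally uniformly and $\nabla\rho_j\to\nabla\rho$ weak-star in $L_\infty$. The functions $\lambda$ and matrices $A$ for the pairs $(\rho_j,f_j)$ converge to those for $(\rho,f)$, so $\rho\in\mathcal C$. The first inequality passes to the limit by Fatou's lemma, and the second by weak lower semicontinuity in $L_2(f)$. □

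**Lemma 6.1.** *Suppose $\rho\in\mathcal C$, $A_\rho$ is nonsingular, and $\|A_\rho^{-1}\nabla\rho\|\le\gamma$ almost everywhere. For each $\gamma'>\gamma$ there is a smooth Lipschitz loss whose M-functional is locally linear with sensitivity at most $\gamma'$.*

**Proof.** For $r(x):=(1+\|x\|^2)^{1/2}$, the function $\lambda_r$ is strictly convex and $\lambda_r(h)/\|h\|\to1$ at infinity. Translate $r$ so that $\lambda_r$ is minimized at $0$, and put $\rho_1:=\rho+\eta r$ with $\eta>0$. Then $\lambda_{\rho_1}$ has a unique minimum at $0$, a positive definite Hessian there, and at least linear growth at infinity.

As $\sigma\to0$, $\lambda_{\rho_1*k_\sigma}$ converges uniformly to $\lambda_{\rho_1}$, together with its first two derivatives. For small $\sigma$ it therefore has a unique global minimizer $h_\sigma$, and $h_\sigma\to0$. Put

$$\tilde\rho:=(\rho_1*k_\sigma)(\cdot-h_\sigma),\qquad\psi:=A_{\tilde\rho}^{-1}\nabla\tilde\rho.$$

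We have $\|A_\rho^{-1}\nabla\tilde\rho\|\le\gamma+\eta\|A_\rho^{-1}\|$. Also $A_{\tilde\rho}\to A_\rho$ as $\sigma\to0$ and then $\eta\to0$. We can thus arrange that $\sup\|\psi\|\le\gamma'$.

For some $c>0$, $\lambda_{\tilde\rho}(h)\ge c\min(\|h\|,\|h\|^2)$. A contamination $\varepsilon G$ contributes at most $C\varepsilon\|h\|$ in absolute value to the criterion. So for small $\varepsilon$ minimizers exist, and all are $O(\varepsilon)$ uniformly in $G$. Since $\nabla\tilde\rho$ is Lipschitz, the first order condition gives

$$T((1-\varepsilon)F_0+\varepsilon G)=\varepsilon\int\psi\,dG+o(\varepsilon)\tag{6.2}$$

uniformly in $G$. Hence the influence function is $\psi$ and $\gamma_T^*=\sup\|\psi\|$. Finally, $E\psi=0$ and $E[\psi u']=I$. The same holds at every $\theta$ by translation, so $T$ is locally linear. □

**Proof of Theorem 2.2.** Let $\Gamma$ be the supremum in the theorem, which we may assume finite. Fix $0<c<1/\Gamma$ and $0<\delta<\min(1/p,\ c/E\|u\|)$. Let $\mathcal B$ be the compact convex set of symmetric matrices with $B\succeq\delta I$ and $\operatorname{tr}B=1$.

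For $B\in\mathcal B$, the density $\det(B)f(By)$ has score $Bu(By)$. Apply Proposition 2.1 to it, with $t$ such that $E\min(\|Bu\|,t)^2>ct$. Transform back and divide by a number slightly larger than $t$. This gives $\rho\in\mathcal C$ with

$$\operatorname*{ess\,sup}\|B\nabla\rho\|<1,\qquad\operatorname{tr}(BA_\rho B)>c.\tag{6.3}$$

These conditions are open in $B$ and convex in $\rho$. A finite partition of unity on $\mathcal B$ therefore gives functions $\rho_B\in\mathcal C$ satisfying (6.3), with $A_B:=A_{\rho_B}$ continuous in $B$.

Put $S_B:=(BA_B+A_BB)/2$. Map $B$ to the point of $\mathcal B$ nearest to $B-S_B$ in Frobenius norm. By Brouwer's theorem this map has a fixed point $B$, at which

$$\operatorname{tr}(\tilde BS_B)\ge\operatorname{tr}(BS_B)=\operatorname{tr}(BA_BB)>c\qquad\text{for all }\tilde B\in\mathcal B.$$

Take $\tilde B=\delta I+(1-p\delta)zz'$ with $\|z\|=1$. Since $\operatorname{tr}S_B=E[u'B\nabla\rho_B]\le E\|u\|$, we obtain

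$$z'BA_Bz\ge c-\delta E\|u\|>0.$$

Thus $BA_B$ is invertible, with inverse of norm at most $(c-\delta E\|u\|)^{-1}$. It follows that, almost everywhere,

$$\|A_B^{-1}\nabla\rho_B\|=\|(BA_B)^{-1}B\nabla\rho_B\|\le(c-\delta E\|u\|)^{-1}.$$

Apply Lemma 6.1, and let $\delta\downarrow0$ and $c\uparrow1/\Gamma$. □

**Lemma 6.2.** *If $Y\ge0$, $0<EY<\infty$ and $EY^2\le K^2(EY)^2$, then $EY\le\ell(K)w(Y)$.*

**Proof.** Scale so that $EY=1$. If $K=1$, then $Y=1$ and $w(Y)=1$. Otherwise let $\ell:=\ell(K)>1$. Use the identity $\int_0^\infty\min(y,t)^2t^{-2}\,dt=2y$, splitting the range at $1/\ell$ and $K^2\ell$. Taking expectations,

$$2\le\frac1\ell+w(Y)\log(K^2\ell^2)+\frac{EY^2}{K^2\ell}\le\frac2\ell+2(\ell-1)w(Y).$$

Hence $w(Y)\ge1/\ell$. □

**Proof of Corollary 2.1.** Let $b_i'$ be the rows of $B\succ0$. By the definition of $\kappa$ and Jensen's inequality,

$$E\|Bu\|^2\le\kappa^2\sum_i(E|b_i'u|)^2\le\kappa^2(E\|Bu\|)^2.$$

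Theorem 2.2 and Lemma 6.2 give $\gamma_M\le\ell(\kappa)\sup_B\operatorname{tr}B/E\|Bu\|$. The first assertion follows from (2.2). For the second, let $\xi$ be uniform on the sphere and independent of $u$. Then

$$\frac{c_p}{p}E\|Bu\|=E|\xi'Bu|\ge\frac{E\|B\xi\|}{\gamma_v}\ge\frac{E\,\xi'B\xi}{\gamma_v}=\frac{\operatorname{tr}B}{p\gamma_v}.\qquad\square$$

**Proof of Proposition 3.1.** Average the function in Proposition 2.1 over the symmetry group. It remains $t$-Lipschitz and in $\mathcal C$, and $A_\rho$ becomes $(\operatorname{tr}A_\rho/p)I$. Lemma 6.1 and optimization over $t$ give $\gamma_M\le p/w(\|u\|)$. By Lemma 6.2 this is at most $\ell(\kappa_0)p/E\|u\|$.

In view of (1.2), it remains to show that $\gamma_L\le p/E\|u\|$. Given $0<\eta<1$, choose a smooth, compactly supported vector field $\psi_0$ with $\|\psi_0\|\le1$ and $E\psi_0'u\ge(1-\eta)E\|u\|$. By averaging, we may assume that it commutes with the symmetry group. Then $E\psi_0=0$ and $E[\psi_0u']=aI$, where $a\ge(1-\eta)E\|u\|/p$. Put $\psi:=\psi_0/a$.

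Let $T_0$ be an M-functional of finite sensitivity, and define the one-step functional

$$T(F):=T_0(F)+\int\psi(x-T_0(F))\,dF(x).$$

Since $\int\psi(x-h)f(x)\,dx=-h+o(\|h\|)$, it satisfies (6.2). It is therefore Fisher consistent and locally linear, with sensitivity at most $1/a$. Let $\eta\to0$. □

**Proof of Theorem 3.1.** *A martingale.* Put $R:=e^{2(L-1)}$ and $s_k:=R^{k/m}$ for $0\le k\le m$. Define a planar martingale that starts at $(0,0)$ and moves its two coordinates alternately. The first coordinate moves to $\pm1$, and then the second moves independently to $\pm1$. From then on the process stops whenever its coordinates sum to zero.

From $(s_k,s_k)$ with $k<m$, it moves to $(-s_k,s_k)$ or $(s_{k+1},s_k)$. From the latter point it moves to $(s_{k+1},-s_{k+1})$ or $(s_{k+1},s_{k+1})$. The martingale property determines the probabilities. The moves from $(-s_k,-s_k)$ are the negatives of these. The process also stops at $\pm(R,R)$. Call the terminal value $(V,W)$.

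After the first step the sum of the coordinates never changes sign. Consequently

$$E|V+W|=1,\tag{6.4}$$

and the probability of reaching one of the points $\pm(s_k,s_k)$ is $1/(2s_k)$. A path that stops between stages $k$ and $k+1$ has $|V|\in\{s_k,s_{k+1}\}$. As $m\to\infty$, therefore, $|V|$ converges in law to a variable $Y\in[1,R]$ with $P(Y>y)=1/(2y)$ for $1\le y<R$. Hence

$$E|V|\to1+\tfrac12\log R=L,\qquad EV^2\to R.\tag{6.5}$$

Represent the $k$th scalar increment as $d_k(U_1,\dots,U_k)$, where the $U_j$ are independent and uniform on $\mathbb R/\mathbb Z$, and $d_k$ is bounded and integrates to zero in its last argument. Then $V=\sum_{k\text{ odd}}d_k$ and $W=\sum_{k\text{ even}}d_k$. Mollifying on the torus preserves the zero integrals and changes each $d_k$ arbitrarily little in $L_2$. We may thus take the $d_k$ smooth, with (6.5) intact and (6.4) holding in the limit $m\to\infty$. Let $D_k$ be a smooth periodic antiderivative of $d_k$ in its last argument.

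*Ripples.* For orthonormal vectors $\xi,\zeta$ and a large integer $N$, put

$$U(x):=(N\xi'x,\ N^2\zeta'x,\ N^3\xi'x,\ N^4\zeta'x,\dots),$$

$$a(x):=\sum_{k\text{ odd}}N^{-k}D_k(U(x)),\qquad b(x):=\sum_{k\text{ even}}N^{-k}D_k(U(x)).$$

Until the last step of the proof, all constants may depend on everything except $N$. Uniformly in $x$, both $a$ and $b$ are $O(1/N)$, and

$$\nabla a=V(U(x))\,\xi+O(1/N),\qquad\nabla b=W(U(x))\,\zeta+O(1/N).\tag{6.6}$$

For integrable $q$ and a continuous function $H$ on the torus,

$$\int q(x)H(U(x))\,dx\to\Big(\int q\Big)\,EH\qquad(N\to\infty).\tag{6.7}$$

For trigonometric polynomials $H$ this is the Riemann–Lebesgue lemma, and the general case follows by uniform approximation.

*The densities.* Let $\Omega:=\{0<x_1<\dots<x_p\}$. Choose smooth functions $0\le\chi_1,\dots,\chi_J\le1$ with disjoint compact supports in $\Omega$, each equal to one on at least a fraction $(1-1/J)/J$ of the normal measure of $\Omega$. Choose orthonormal pairs $(\xi_j,\zeta_j)$ such that the empirical law of $\xi_1,\dots,\xi_J$ tends to the uniform law on the sphere as $J\to\infty$.

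Adjoin the images of the triples $(\chi_j,\xi_j,\zeta_j)$ under the symmetry group, and index the whole collection by $i$. The supports remain disjoint. With $a_i$ the first ripple for $(\xi_i,\zeta_i)$, define

$$f:=Z^{-1}\phi\,\Big(1+\sqrt N\sum_i\chi_ia_i\Big),$$

where $Z=1+O(N^{-1/2})$ is the normalizing constant. For large $N$ this is a smooth, positive, cube symmetric density with $f/\phi=1+O(N^{-1/2})$. Its score satisfies

$$N^{-1/2}u(x)=-\sum_i\chi_i(x)V(U_i(x))\,\xi_i+O\big(N^{-1/2}(1+\|x\|)\big),$$

where $U_i(x)$ is the map $U(x)$ for the $i$th pair. By (6.7), for $r=1,2$ and uniformly over unit vectors $z$,

$$N^{-r/2}E|z'u|^r\to E|V|^r\sum_i|z'\xi_i|^r\!\int\chi_i^r\phi,\qquad N^{-r/2}E\|u\|^r\to E|V|^r\sum_i\int\chi_i^r\phi.\tag{6.8}$$

*Correlation with gradients.* For use in Proposition 4.1, we bound a quantity at least as large as $\omega$. Let $\mathcal V$ be the set of measurable vector fields $\Psi$ with $\|\Psi\|\le1$ and

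$$\Big\|\int(\Psi\nabla h'-\nabla h\,\Psi')\Big\|\le2\int|h|\quad\text{for all smooth, compactly supported }h.\tag{6.9}$$

It contains the gradients of all 1-Lipschitz functions, because $\int\nabla\rho\,\nabla h'=-\int\rho\,\nabla^2h$ is symmetric. Hence

$$\omega\le\bar\omega:=\sup\{|z'E[\Psi u']z|:\Psi\in\mathcal V,\ \|z\|=1\}.$$

Fix one triple and drop its index. Put $\alpha:=\phi\chi a$ and $\beta:=\phi\chi b$, and define the vectors

$$P:=\int\Psi\,\phi\chi\,V(U(x))\,dx,\qquad Q:=\int\Psi\,\phi\chi\,W(U(x))\,dx.$$

The following estimates are uniform over $\Psi\in\mathcal V$. By (6.6),

$$\int\Psi\nabla\alpha'=P\xi'+O(1/N),\qquad\int\Psi\nabla\beta'=Q\zeta'+O(1/N).$$

Since $\int|\alpha|$ and $\int|\beta|$ are $O(1/N)$, (6.9) shows that $P\xi'$ and $Q\zeta'$ are symmetric up to $O(1/N)$. Therefore

$$P=(\xi'P)\xi+O(1/N),\qquad\xi'Q=O(1/N).$$

The second relation gives $|\xi'P|\le\|P+Q\|+O(1/N)$. Combining it with the first,

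$$\Big|z'\Big(\int\Psi\nabla\alpha'\Big)z\Big|\le(z'\xi)^2\int\phi\chi\,\big|(V+W)(U(x))\big|\,dx+O(1/N).$$

Now $E[\Psi u']=-Z^{-1}\int\Psi\,(\nabla\phi+\sqrt N\sum_i\nabla\alpha_i)'$. By symmetry, $\sum_i\xi_i\xi_i'\int\chi_i\phi$ is a multiple of $I$, and its trace is at most one. Summing over $i$ and using (6.7), we find

$$\limsup_{N\to\infty}N^{-1/2}\bar\omega\le E|V+W|/p.\tag{6.10}$$

*Conclusion.* Let $m$ and $J$ tend to infinity with $n$, and choose $N=N_n$ sufficiently large at each stage. By (6.4), (6.5), (6.8) and (6.10), uniformly over unit vectors $z$,

$$\frac{E\|u\|}{\sqrt N}\to L,\qquad\frac{E\|u\|^2}{N}\to R,\qquad\frac{E|z'u|}{\sqrt N}\to\frac{Lc_p}{p},\qquad\frac{E(z'u)^2}{N}\to\frac Rp,$$

and $\limsup N^{-1/2}\bar\omega\le1/p$. Since $\gamma_L=p/E\|u\|$, these relations give the stated limits of $\kappa_0$, $\kappa/\kappa_0$ and $\gamma_L/\gamma_v$. They also give

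$$\liminf_{n\to\infty}\ (\bar\omega\gamma_L)^{-1}\ge L.\tag{6.11}$$

Theorem 2.1 and Proposition 3.1 yield

$$\frac1{\bar\omega\gamma_L}\le\frac1{\omega\gamma_L}\le\frac{\gamma_M}{\gamma_L}\le\ell(\kappa_0)\to L.$$

Thus $\gamma_M/\gamma_L\to L$ and $\omega\gamma_M\to1$. □

**Proof of Corollary 3.1.** The upper bounds are Proposition 3.1 and Corollary 2.1. For the lower bound in (i), apply Theorem 3.1 with any $L\in(1,\ell(K))$.

For (ii), put $K_0:=(\pi/2)^{1/2}$, so that $\sqrt p/c_p\le K_0$. Theorem 3.1 with $L\uparrow\ell(K/K_0)$ shows that both suprema are at least $\ell(K/K_0)$. The map $s\mapsto\ell(e^s)$ is concave, being the inverse of the increasing convex function $L-1-\log L$ on $[1,\infty)$. Hence

$$\ell(K)-\ell(K/K_0)\le\ell(K_0)-\ell(1)<1,$$

where the last step uses $K_0<e/2$. □

**Proof of Proposition 4.1.** Let $T\in\mathcal T$, and suppose $\gamma:=\sup_\theta\gamma_T^*(\theta)$ is finite. It is positive by (2.1). Choose $\pi(\theta)$ proportional to $e^{-\|\theta\|}$ so that $\gamma\int\pi\|A_\theta\|\,d\theta=1$, and put

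$$\Psi(y):=\int\pi(\theta)A_\theta\psi_\theta(y+\theta)\,d\theta.$$

Then $\|\Psi\|\le1$. For smooth, compactly supported $h$,

$$\int\Psi\nabla h'=\iint A_\theta\psi_\theta(x)\,\big[h(x-\theta)\nabla\pi(\theta)-\nabla_\theta\{\pi(\theta)h(x-\theta)\}\big]'\,d\theta\,dx.$$

The second term in the bracket contributes a symmetric matrix, because $A_\theta\psi_\theta(x)$ is a gradient in $\theta$. The first contributes a matrix of norm at most $\int|h|$, because $\|\nabla\pi\|\le\pi$. Hence $\Psi\in\mathcal V$.

By (2.1), $E[\Psi u']=\int\pi A_\theta\,d\theta$. This matrix is positive definite with trace at least $1/\gamma$, so $\bar\omega\ge1/(p\gamma)$. The result follows from (6.11). □
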